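\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.3in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Ni}{\mathbb{N}_\infty}
\newcommand{\OL}{\mathrm{OL}}
\newcommand{\GRA}{\mathrm{GRA}}
\newcommand{\ov}{\overline}
\newcommand{\eps}{\varepsilon}

\title{Permutations in ordered logic with unrestricted equality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We ask which permutations of variables can be added to the ordered logic when equalities between arbitrary variables are allowed. For every set of permutations we determine whether the resulting logic has the finite model property, whether its finite satisfiability problem is decidable, and whether its satisfiability problem is decidable. The three properties are characterized by three different conditions on the cycles and arities of the permutations.
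\end{abstract}

\section{Introduction}

In the ordered logic \cite{Her}, variables are quantified in the order $v_1,v_2,\dots$, and every atom lists an initial segment of this sequence. A small departure from this rule can have a large effect. Consider the sentence
\begin{gather*}
\forall v_1\bigl(X(v_1)\to\exists v_2(Y(v_2)\land\exists v_3(Z(v_3)\land R(v_1,v_2,v_3)))\bigr)\\
{}\land\ \forall v_1\forall v_2\forall v_3\forall v_4\bigl(R(v_1,v_2,v_3)\land R(v_4,v_2,v_3)\to v_1=v_4\bigr).
\end{gather*}
Apart from unary atoms and an equality, it only uses the interchange of the first and the fourth variable. Yet a suitable $R$ exists precisely when $|X|\le|Y|\cdot|Z|$. Over finite models, two-variable logic with counting cannot express this condition even with auxiliary relations \cite{KT}.

Jaakkola \cite{Jaa} studied extensions of the ordered logic in the algebraic framework of \cite{JK}, where a way of permuting variables is an operator on relations. He considered two such operators. The cyclic permutation $p$ leads to undecidability. The swap $s$ of the last two variables preserves the finite model property, but together with equality it does not, and he left open whether this combination is decidable. The closest general result that we know of concerns the adjacent fragment of Bednarczyk, Kojelis and Pratt-Hartmann \cite{BKP}. That fragment has the finite model property, while every relaxation of its adjacency condition makes both satisfiability and finite satisfiability undecidable.

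The operators $s$ and $p$ are two choices among uncountably many, and it is natural to ask what happens with the others. In this article we answer the question for the ordered logic with \emph{unrestricted equality}, in which any two variables may be compared, as in the uniform one-dimensional fragment with equality \cite{KK}. We define three nested classes of sets of permutations, called flat, short and chained. The logic has the finite model property exactly for the flat sets. Its finite satisfiability problem is decidable exactly for the short sets, and its satisfiability problem exactly for the chained sets. The first two boundaries can also be read from the sizes of finite models.

Thus the three properties which fail together just outside the adjacent fragment fail here one at a time. The example above lies between the first two boundaries. Between the last two we find logics whose satisfiability problem is decidable although their finite satisfiability problem is not, a combination known from elementary modal logics \cite{MOW}. The swap belongs to this region, so one special case of the classification answers Jaakkola's question positively.

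Several of our tools come from earlier work. For short sets we extend the decision method for systems of linear constraints and inequalities $x\le yz$ \cite{GMWK}, which also arise from multi-attribute keys \cite{AFL}, to nested sums with unboundedly many different summands. For chained sets we follow the strategy of Gr\"adel, Otto and Rosen \cite{GOR}, who enumerate finite descriptions of infinite models. We give no complexity bounds in the decidable cases. Our positive results remain true if equality is restricted, but the negative ones in general use unrestricted equality.

\section{Algebraic presentation of the logics}

We recall the part of the framework of \cite{Jaa,JK} that we need. Vocabularies are relational and have no $0$-ary symbols. Domains are non-empty, and \emph{countable} includes finite. The \textbf{terms} of $\GRA(\mathcal F)$ are built from relation symbols and the $0$-ary constants $\top,\bot$ using the operators in $\mathcal F$. Every term has a fixed arity, and in a model with domain $A$ it denotes a relation of that arity. For an $m$-ary relation $X$ we use the following operators.

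\begin{enumerate}
\item[$\neg$)] The \textbf{complement} $\neg X$ is $A^m\setminus X$.
\item[$\cap$)] The \textbf{intersection} of two relations of equal arity is the usual one.
\item[$\exists$)] The \textbf{projection} $\exists X$ is $\{\ov a\mid \ov ab\in X\text{ for some }b\}$.
\item[$C$)] For unary $P$, the \textbf{one-dimensional intersection} $C(X,P)$ is $\{\ov a\in X\mid a_m\in P\}$.
\item[$E_{ij}$)] For $i<j\le m$, the \textbf{equality} $E_{ij}X$ is $\{\ov a\in X\mid a_i=a_j\}$.
\item[$\pi$)] A permutation $\pi$ of $\{1,\dots,m\}$ has \textbf{arity} $ar(\pi)=m$. The tuple $\pi\ov a$ has $a_i$ in position $\pi(i)$, and $\pi X=\{\pi\ov a\mid\ov a\in X\}$.
\end{enumerate}

When the arities do not fit, a unary operator does nothing and a binary operator returns $\bot$. We write $\forall$ for $\neg\exists\neg$ and define $\cup$ as usual. A \textbf{sentence} is a $0$-ary term, and its \textbf{spectrum} is the set of sizes of its finite models.

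\begin{definition}
For a set $\Pi$ of permutations, $\OL(\Pi)$ is the algebra whose operators are $\neg,C,\cap,\exists$, all the $E_{ij}$, and the members of $\Pi$.
\end{definition}

We indicate arities by subscripts. Thus $(1\,2)_2$ acts on binary relations and $(1\,2)_3$ on ternary ones. Adding the swap $s$ amounts to taking $\Pi=\{(m{-}1\ m)_m\mid m\ge2\}$, and adding $p$ amounts to taking a cyclic shift of each arity. The operator $E$ of \cite{Jaa} acts on $m$-ary relations as $E_{m-1,m}$.

Permutations are written out in terms, and our algorithms inspect only those that occur in the input. Hence no effectiveness assumption on $\Pi$ is needed.

\section{Relevant sets of permutations and main results}

A \textbf{$2$-cycle of $\Pi$} is a cycle $(i\,k)$ of length two of some member of $\Pi$. We always write it with $i<k$, and call $i$ its \textbf{bottom} and $k$ its \textbf{top}. We say that $(i\,k)$ \textbf{overlaps} $(j\,\ell)$ if the two are different and $i\le\ell\le k$.

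\begin{definition}
Suppose that every member of $\Pi$ is its own inverse.
\begin{enumerate}
\item $\Pi$ is \textbf{chained} if, whenever a $2$-cycle $(i\,k)$ of $\Pi$ overlaps a $2$-cycle $(j\,\ell)$ of some $\sigma\in\Pi$, we have $i\in\{j,\ell\}$ and $ar(\sigma)=\ell$.
\item $\Pi$ is \textbf{short} if it is chained and, in every such situation, $k=\ell+1$ and no $2$-cycle of $\Pi$ overlaps $(i\,k)$.
\item $\Pi$ is \textbf{flat} if all its $2$-cycles have the form $(i\ i{+}1)$ and none overlaps another.
\end{enumerate}
A set containing a permutation with a longer cycle has none of these properties.
\end{definition}

Flat sets are short, and all three properties pass to subsets. Our main result is the following. Table~\ref{tab} lists some instances.

\begin{theorem}\label{main}
Let $\Pi$ be any set of permutations.
\begin{enumerate}
\item $\OL(\Pi)$ has the finite model property iff all its spectra are finite or cofinite iff $\Pi$ is flat.
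\item The finite satisfiability problem for $\OL(\Pi)$ is decidable iff all its spectra are eventually periodic iff $\Pi$ is short. Otherwise it is $\Sigma^0_1$-complete.
\item The satisfiability problem for $\OL(\Pi)$ is decidable iff $\Pi$ is chained. Otherwise it is $\Pi^0_1$-complete.
\end{enumerate}
All three statements remain true if the operator $C$ is omitted.
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Permutations & Finite model prop. & Finite sat. & Sat.\\
\hline
$(1\,2)_2,(3\,4)_4,(5\,6)_6,\dots$ & yes & decidable & decidable\\
$(1\,2)_2,(2\,3)_3$ & no & decidable & decidable\\
$(1\,k)_k$ for one $k\ge3$ & no & decidable & decidable\\
$(1\,3)_3,(3\,4)_4$ & no & decidable & decidable\\
$(1\,2)_2,(2\,4)_4$ & no & $\Sigma^0_1$ & decidable\\
$(1\,2)_2,(1\,3)_3,(1\,4)_4,\dots$ & no & $\Sigma^0_1$ & decidable\\
$s$ & no & $\Sigma^0_1$ & decidable\\
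$(1\,2)_3,(2\,4)_4$ & no & $\Sigma^0_1$ & $\Pi^0_1$\\
$((1\,4)(2\,3))_4$ & no & $\Sigma^0_1$ & $\Pi^0_1$\\
$p$ & no & $\Sigma^0_1$ & $\Pi^0_1$\\
\hline
\end{tabular}
\caption{\label{tab}Some of the logics $\OL(\Pi)$.}
\end{table}

We end this section with two observations on chained sets. A $2$-cycle $(i\,k)$ \textbf{spans} $m$ if $i\le m<k$. A number $m\ge0$ is a \textbf{cut} if no $2$-cycle of $\Pi$ spans it. Separating $m$ from $m+1$ at every cut divides the positive integers into intervals, which we call \textbf{blocks}. Every $2$-cycle lies within one block.

\begin{lemma}\label{basic}
Let $\Pi$ be chained.
\begin{enumerate}
\item Different $2$-cycles of $\Pi$ have different tops.
\item If $(j\,\ell)$ is a $2$-cycle of $\sigma\in\Pi$ and $\ell<ar(\sigma)$, then $\ell$ is a cut. In particular, $\sigma$ has at most one $2$-cycle in each block.
\end{enumerate}
\end{lemma}
\begin{proof}
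If $i\ne j$, then $(i\,\ell)$ overlaps $(j\,\ell)$ although $i\notin\{j,\ell\}$. This gives the first claim. For the second, a $2$-cycle spanning $\ell$ would overlap $(j\,\ell)$.
\end{proof}

\section{Rows and normal forms}\label{sec:rows}

In Sections \ref{sec:rows}--\ref{sec:chained} the set $\Pi$ is finite and chained. We write $\eps_m$ for the $2$-cycle with top $m$, regarded as a permutation of arity $m$. If there is none, $\eps_m$ is the identity.

\begin{definition}
A first-order sentence is in \textbf{normal form} if it is a conjunction of \textbf{requirements} of the forms
\[
\forall v_1\dots\forall v_m\,\theta\qquad\text{and}\qquad
\forall v_1\dots\forall v_{m-1}\bigl(Q(v_1,\dots,v_{m-1})\to\exists v_mR(\ov v)\bigr).
\]
Here $\ov v=(v_1,\dots,v_m)$, and $\theta$ is a Boolean combination of equalities, unary atoms, and atoms of the forms $R(\ov v)$, $R(\eps_m\ov v)$ and $Q(v_1,\dots,v_{m-1})$. We call $m\ge 1$ the \textbf{level} of the requirement. At level $1$ the atoms $Q$ are omitted.
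\end{definition}

\begin{lemma}\label{nf}
From a sentence $\mathcal T$ of $\OL(\Pi)$ one can compute finitely many sentences in normal form such that, for every set $A$, the sentence $\mathcal T$ has a model with domain $A$ iff one of them does.
\end{lemma}
\begin{proof}
Introduce a symbol for each subterm of positive arity, and go through the truth assignments to the $0$-ary subterms that respect the Boolean operators and make $\mathcal T$ true. Writing down the definitions of the symbols and the chosen truth values gives sentences in normal form, except that atoms $R(\sigma\ov v)$ with $\sigma\in\Pi$ may occur. We now remove these.

Let $G_m$ be the group generated by the $2$-cycles whose top is a cut smaller than $m$. They lie in different blocks, all below the block of $m$. By Lemma~\ref{basic}, a member of $\Pi$ of arity $m$ has the form $\sigma=g_0\eps$, where $g_0\in G_m$ and $\eps\in\{\mathrm{id},\eps_m\}$. Also, every $g\in G_m$ fixes $m$ and has the form $g'\eps'$, where $g'\in G_{m-1}$ and $\eps'\in\{\mathrm{id},\eps_{m-1}\}$.

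Replace each $m$-ary symbol $R$ by symbols $R^g$ for $g\in G_m$. Replace each requirement of level $m$ by its instances at the tuples $g\ov v$, where $g\in G_m$. In such an instance, rewrite $R(g\ov v)$ as $R^g(\ov v)$, rewrite $R(\sigma g\ov v)$ as $R^{g_0g}(\eps\ov v)$, and rewrite an atom $Q$ on the first $m-1$ entries of $g\ov v$ as $Q^{g'}(\eps'(v_1,\dots,v_{m-1}))$. The last atom can be given a fresh name by a requirement of level $m-1$. Finally, for each generator $(j\,\ell)$ of $G_m$, require
\[v_j=v_\ell\to\bigl(R^g(\ov v)\leftrightarrow R^{g(j\,\ell)}(\ov v)\bigr).\]
A model of the old sentence gives a model of the new one if we read $R^g(\ov a)$ as $R(g\ov a)$.

Conversely, take a model of the new sentence and order its domain linearly. Call an $m$-tuple \emph{sorted} if $a_j\le a_\ell$ for every generator $(j\,\ell)$ of $G_m$. Every $m$-tuple equals $g\ov a$ for a unique sorted $\ov a$ and some $g\in G_m$. Let $R(g\ov a)$ hold iff $R^g(\ov a)$ does. By the last requirements, this does not depend on the choice of $g$.

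If $\ov a$ is sorted, then so are $\eps\ov a$ and $\eps'(a_1,\dots,a_{m-1})$. Hence at a sorted tuple every rewritten atom has the same value as the original one. Being sorted does not depend on the last entry, so both the universal and the existential requirements of the old sentence hold.
\end{proof}

Fix a sentence $\varphi$ in normal form and a cut $M\ge1$ that bounds all levels and arities. We will organize the tuples of a model into a tree of matrices. For $m\ge1$ define the \textbf{open position} $o(m)$ to be $m$ if $m$ is a cut. Otherwise $o(m)$ is the bottom of the $2$-cycle that spans $m$ and has the least top.

\begin{lemma}\label{open}
Let $m\ge1$.
\begin{enumerate}
\item If $m+1$ is a top, then $\eps_{m+1}=(o(m)\ m{+}1)$ and $o(m+1)\in\{o(m),m+1\}$.
\item If $m$ is a cut, then $o(m+1)=m+1$.
\item In the remaining case $o(m+1)=o(m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
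In the first case $\eps_{m+1}$ defines $o(m)$, and every $2$-cycle spanning $m+1$ overlaps it. In the second case no $2$-cycle spanning $m+1$ has its bottom below $m+1$. In the third case the $2$-cycle $(i\,k)$ defining $o(m)$ also spans $m+1$. Another one spanning $m+1$ with a smaller top cannot span $m$, so its bottom is $m+1$. It would be overlapped by $(i\,k)$ with $i\le m$, which is impossible.
\end{proof}

A \textbf{row} of level $m$ is the set of all $m$-tuples with given entries outside position $o(m)$. We write $\rho[a]$ for the member of the row $\rho$ with $a$ in the open position, and put
\[
\rho[a,b]=\begin{cases}\rho[a]\,b&\text{if }o(m+1)=m+1,\\ \rho[b]\,a&\text{otherwise.}\end{cases}
\]
Thus the one-element extensions of the tuples in $\rho$ form an $A\times A$ matrix. By Lemma~\ref{open}, fixing $a$ gives a row of level $m+1$. If $m+1$ is a top, then $\eps_{m+1}$ transposes the matrix.

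The \textbf{table} of an $m$-tuple is the set of $m$-ary symbols that hold of it. Tables of single elements are called \textbf{$1$-types}. The \textbf{colour} of a tuple consists of its table, the equalities between its entries, and the $1$-types of its entries. Let $K_m$ be the finite set of possible colours of $m$-tuples. Put $\Ni=\N\cup\{\infty\}$. The \textbf{count vector} of a map $\chi$ from a countable set to a finite set $K$ is $\#\chi=(|\chi^{-1}(\kappa)|)_{\kappa\in K}\in\Ni^K$.

The \textbf{pattern} of $(a,b)$ over $\rho$ lists the colours of $\rho[a]$ and $\rho[b]$, the truth value $[a=b]$, and the colours of $\rho[a,b]$ and $\rho[b,a]$. It determines whether the last two tuples satisfy the universal requirements of level $m+1$. A pattern is \textbf{allowed} if it occurs in some structure and both tuples do satisfy them. The set of allowed patterns is computable.

\begin{definition}
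For $S\subseteq\Ni^{K_{m+1}}$, let $\Phi_m(S)$ be the set of count vectors of maps $\chi:A\to K_m$, with $A$ countable and non-empty, for which some $g:A\times A\to K_{m+1}$ satisfies the following.
\begin{enumerate}
\item[(M1)] Every tuple $(\chi(a),\chi(b),[a=b],g(a,b),g(b,a))$ is an allowed pattern.
\item[(M2)] For every existential requirement of level $m+1$, with symbols $Q$ and $R$, and every $a$ with $Q$ in $\chi(a)$, there is $b$ such that $R$ is in $g(a,b)$ if $o(m+1)=m+1$, and in $g(b,a)$ otherwise.
\item[(M3)] For every $a$, the count vector of $g(a,\cdot)$ belongs to $S$.
\end{enumerate}
\end{definition}

For a set $Y$ of colours, let $S_Y$ be the set of non-zero vectors that vanish outside $Y$.

\begin{lemma}\label{rows}
Let $1\le m\le m'\le M$ and $Y\subseteq K_{m'}$. Fix the $1$-types on a countable set and the tables on a row $\rho$ of level $m$. The following are equivalent.
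\begin{enumerate}
\item The extensions of the tuples in $\rho$ can be given tables so that they satisfy the requirements of levels $m+1,\dots,m'$, and those of length $m'$ have colours in $Y$.
\item The count vector of the colouring of $\rho$ lies in $\Phi_m(\cdots\Phi_{m'-1}(S_Y)\cdots)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use downward induction on $m$, the case $m=m'$ being trivial. The first three components of a pattern determine the equalities and $1$-types in the last two. So a map $g$ satisfying (M1) and (M2) is the same thing as a choice of tables on the matrix of $\rho$ that satisfies the requirements of level $m+1$. Requirements of higher levels never relate extensions of two different rows of level $m+1$. Thus these rows can be extended independently, and by induction this is possible iff (M3) holds.
\end{proof}

At a cut the tree splits further. Let $m<m'$ be consecutive cuts, $\kappa\in K_m$ and $Y\subseteq K_{m'}$. Let $Z(\kappa,Y)$ be the set of count vectors of $1$-types of those countable structures that contain a tuple of colour $\kappa$ whose extensions satisfy the requirements of levels $m+1,\dots,m'$ and, at length $m'$, have colours in $Y$.

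\begin{lemma}\label{cuts}
Let $0=m_0<\dots<m_r=M$ be the cuts up to $M$.
\begin{enumerate}
\item A vector counts the $1$-types of a countable model of $\varphi$ iff there are sets $Y_h\subseteq K_{m_h}$, with $Y_0=K_0$, such that it lies in $Z(\kappa,Y_{h+1})$ for all $h<r$ and $\kappa\in Y_h$.
\item $Z(\kappa,Y)$ is obtained effectively from $\Phi_{m+1}(\cdots\Phi_{m'-1}(S_Y)\cdots)$ by requiring certain sums of coordinates to be zero, one or positive, and then adding up coordinates according to the $1$-type of the last entry.
\end{enumerate}
\end{lemma}
\begin{proof}
Given a model, let $Y_h$ be the set of colours of its $m_h$-tuples. Conversely, fix the $1$-types and assign tables from one cut to the next. Two $m_h$-tuples of the same colour differ by a permutation of the domain that preserves $1$-types, so each of them can be extended. The choices are independent, since $\eps_n$ fixes the first $m_h$ positions for all $n>m_h$.

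For the second claim, the tuples $\ov ab$ extending an $m$-tuple $\ov a$ form a row, and $\eps_{m+1}$ is the identity. We require that the colours in this row agree with $\kappa$, that each entry of $\ov a$ equals exactly one $b$, and that the requirements of level $m+1$ hold. These conditions have the stated form, and Lemma~\ref{rows} does the rest.
\end{proof}

\section{Flat sets and the finite model property}

If a sentence says that the unary symbols in a set $K$ partition the domain, its \textbf{$K$-spectrum} is the set of count vectors of this partition in its countable models. A set $S\subseteq\Ni^K$ has \textbf{threshold} $B$ if membership of $v$ depends only on the coordinatewise minimum $\min(v,B)$.

We use the small substructure theorem of Kiero\'nski and Otto \cite{KO} in the following form. From a two-variable sentence $\psi$ with equality in Scott normal form one can compute a number $B_0$ with this property: in any model of $\psi$, any set $D$ of elements can be replaced by at most $B_0$ elements realizing the same $1$-types as $D$, without changing the substructure outside $D$, so that the result is a model of $\psi$.

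\begin{lemma}\label{threshold}
The $K$-spectrum of a two-variable sentence with equality has a computable threshold.
\end{lemma}
\begin{proof}
Pass to Scott normal form, and let $B$ exceed both $B_0+1$ and the number of $1$-types. It suffices to show that a class of size at least $B$ can be given any other countable size at least $B$, with the other sizes unchanged. The class contains distinct elements $a,a'$ of the same $1$-type. Shrink the rest of it to at most $B_0$ elements. Then repeatedly add a copy of $a$, joined to $a$ as $a$ is to $a'$, and to every other element as $a$ is. This preserves the sentence, and so does taking the union of a chain.
\end{proof}

\begin{theorem}\label{flat}
If $\Pi$ is flat, then $\OL(\Pi)$ has the finite model property and all its spectra are finite or cofinite.
\end{theorem}
\begin{proof}
Consecutive cuts differ by at most two, so the description of $Z(\kappa,Y)$ in Lemma~\ref{cuts} involves at most one operator $\Phi$. For $S=S_Y$, conditions (M1)--(M3) can be stated with two variables and equality, and so can the additional conditions of that lemma. Thus every $Z(\kappa,Y)$ has a threshold, and hence so does the set of count vectors of models of $\varphi$. A coordinate that has reached the threshold can be given any finite value above it. Both claims follow by Lemma~\ref{nf} and the L\"owenheim--Skolem theorem.
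\end{proof}

\section{Short sets and finite satisfiability}

In this section all vectors are finite. The example in the introduction shows that Presburger arithmetic is not enough to describe the sets $Z(\kappa,Y)$. We start by introducing a larger class of sets.

\begin{definition}
The \textbf{covering sets} are generated by two rules.
\begin{enumerate}
\item If $S^1,\dots,S^r$ are covering sets, where $r\ge0$, and $L$ is Presburger definable, then
\[\{v\mid (v,s_1,\dots,s_r)\in L\text{ for some }s_1\in S^1,\dots,s_r\in S^r\}\]
is a covering set.
\item If $S\subseteq\N^p\times\N^q$ is a covering set, then so is
\[S^+=\{(v,n,y)\mid u_1+\dots+u_n\ge y\text{ for some }u_1,\dots,u_n\text{ with all }(v,u_i)\in S\}.\]
\end{enumerate}
\end{definition}

A covering set is always given with its derivation. We define approximations $S_N\supseteq S$ for $N\ge1$ by induction. In the first rule we replace each $S^j$ by $S^j_N$. For the second rule, let the \textbf{height} of a coordinate $c$ in a list $u_1,\dots,u_n$ be the largest $h$ such that $u_i(c)\ge h$ for at least $h$ indices $i$. We put $(v,n,y)$ in $(S^+)_N$ if there are $u_1,\dots,u_n$ with $(v,u_i)\in S_N$ such that every coordinate $c$ either satisfies $\sum_iu_i(c)\ge y(c)$ or has height at least $N$.

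\begin{lemma}\label{approx}
The sets $S_N$ are effectively Presburger definable.
\end{lemma}
\begin{proof}
Only the second rule needs an argument. A formula for $(S^+)_N$ guesses at most $qN$ of the $u_i$ explicitly. For each $t\in\{0,\dots,N\}^q$ it guesses the number $n_t$ of further vectors with $\min(u_i,N)=t$. It checks that the total number is $n$, that the explicit vectors satisfy $(v,u_i)\in S_N$, and that for $n_t>0$ some $u$ with $\min(u,N)=t$ does. For each $c$ it checks that either the height is at least $N$, or the explicit vectors together with $\sum_tn_tt$ reach $y(c)$. These tests are linear and sound. They are complete because a coordinate of height below $N$ has fewer than $N$ entries that are at least $N$, and the vectors containing them can be listed explicitly.
\end{proof}

\begin{lemma}\label{unfold}
Let $S$ be a covering set and let $v_N\in S_N$ for infinitely many $N$. After passing to a subsequence, there are a Presburger definable set $L$, points $(v_N,w_N)\in L$, and finitely many inequalities $x\le yz$ between coordinates of $L$, such that
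\begin{enumerate}
\item if $(v,w)\in L$ satisfies the inequalities, then $v\in S$;
\item in each inequality, the coordinates $y$ and $z$ of $(v_N,w_N)$ tend to infinity.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on the derivation. For the first rule, choose witnesses in the sets $S^j_N$, apply the induction hypothesis to them one after another, and take the conjunction of the resulting conditions with the defining one.

For the second rule, choose for each $N$ a list witnessing $(v_N,n_N,y_N)\in(S^+)_N$, and let $h_N(c)$ be the height of $c$ in it. We may assume that each $h_N(c)$ either has a constant value $h(c)<N$ or tends to infinity. Call $c$ \emph{low} or \emph{high} accordingly. At a low coordinate the sum of the list really is at least $y_N(c)$.

Call a member $u$ of the list \emph{exceptional} if $u(c)>h(c)$ for some low $c$. There are at most $\sum_{c\text{ low}}h(c)$ such members. Group the others according to their values at the low coordinates and the set of high $c$ with $u(c)\ge h_N(c)$. The number of possible groups does not depend on $N$. We may therefore assume that the number of exceptional members and the set of non-empty groups are constant. By the pigeonhole principle, we may also assume that for each high $c$ there is a fixed group whose members satisfy $u(c)\ge h_N(c)$ and whose size tends to infinity.

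Introduce variables $u^1,\dots,u^r$ for the exceptional members and for one representative of each non-empty group, and variables $n^1,\dots,n^r$ for their multiplicities. Impose the following conditions.
\begin{itemize}
\item $\sum_jn^j=n$, and $n^j=1$ if $u^j$ is exceptional.
\item Each representative has the values of its group at the low coordinates.
\item $\sum_jn^ju^j(c)\ge y(c)$ for each low $c$.
\item $y(c)\le n^ju^j(c)$ for each high $c$, where $j$ is the group chosen for $c$.
\end{itemize}
The third condition is linear, since one factor of each product has been fixed. Our sequence satisfies the first three conditions, and in the fourth both factors tend to infinity. It remains to add the conditions given by the induction hypothesis for each of the sequences $(v_N,u^j_N)\in S_N$.
\end{proof}

\begin{proposition}\label{arith}
It is decidable whether a covering set is empty. Every covering set contained in $\N$ is eventually periodic.
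\end{proposition}
\begin{proof}
Consider the situation of Lemma~\ref{unfold}. A Presburger definable set is a finite union of linear sets \cite{GS}, so we may assume that all $(v_N,w_N)$ lie in one set $a+\N p_1+\dots+\N p_e\subseteq L$. Let $p=p_1+\dots+p_e$. Every coordinate tending to infinity is positive in $p$. Along a ray $(v_N,w_N)+tp$, the right side of each inequality thus grows quadratically in $t$, and the left side at most linearly. So for every $N$ and all large $t$ this point projects into $S$.

In particular, $S$ is empty iff some $S_N$ is empty. By Lemma~\ref{approx} this condition is recursively enumerable. Since $S$ is itself recursively enumerable, emptiness is decidable.

Now let $S\subseteq\N$, and call a residue class \emph{good} if almost all its members are in $S$. Apply the first paragraph to any increasing sequence in $S$. The first coordinate $d$ of $p$ is positive, and infinitely many $v_N$ lie in one class modulo $d$, which is then good. Hence every infinite subset of $S$ has infinite intersection with some good class. If no finite union of good classes contained almost all of $S$, we could enumerate the good classes and choose distinct $n_1,n_2,\ldots\in S$ with $n_i$ outside the first $i$ of them, a contradiction. So $S$ is eventually periodic.
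\end{proof}

We next connect covering sets with the logic.

\begin{lemma}\label{hole}
Suppose that $m$ is not a cut and $m+1$ is not a top. If the finite vectors of $S$ form a covering set, then so do, effectively, the finite vectors of $\Phi_m(S)$.
\end{lemma}
\begin{proof}
Since $\eps_{m+1}$ is the identity, (M1) restricts each entry $g(a,b)$ separately, to a set of colours determined by $\chi(a)$, $\chi(b)$ and $[a=b]$. By Lemma~\ref{open}, (M2) asks for certain colours in each column $g(\cdot,b)$, while (M3) concerns the rows.

A \emph{column type} is a triple $\nu=(\kappa_\nu,d_\nu,D_\nu)$, where $\kappa_\nu\in K_m$, the colour $d_\nu$ is permitted on the diagonal at $\kappa_\nu$, and any column containing $d_\nu$ and all members of $D_\nu\subseteq K_{m+1}$ satisfies (M2) for $\kappa_\nu$. Let $w$ assign a number to each column type. A \emph{profile} for $(w,\nu)$ is a vector $u$, indexed by pairs of a column type $\mu$ and a colour $\gamma\in K_{m+1}$, such that
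\begin{itemize}
\item $\sum_\gamma u(\mu,\gamma)=w(\mu)-[\mu=\nu]$ for each $\mu$;
\item $u(\mu,\gamma)=0$ unless $\gamma$ is permitted off the diagonal at $(\kappa_\nu,\kappa_\mu)$;
\item the vector $\gamma\mapsto[\gamma=d_\nu]+\sum_\mu u(\mu,\gamma)$ lies in $S$.
\end{itemize}
We claim that a non-zero finite vector $v$ lies in $\Phi_m(S)$ iff there are a vector $w$ with $v(\kappa)=\sum_{\kappa_\nu=\kappa}w(\nu)$ and, for each $\nu$, a list of $w(\nu)$ profiles for $(w,\nu)$, such that the sum of all these profiles is at least $w(\mu)$ at every $(\mu,\gamma)$ with $\gamma\in D_\mu$. This proves the lemma, since the condition is built by the first rule from one application of the second rule for each $\nu$.

Given $g$, assign to $b$ the column type consisting of $\chi(b)$, $g(b,b)$ and the set of off-diagonal entries of its column. Counting the off-diagonal entries of each row gives the required profiles.

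Conversely, take a set with $w(\nu)$ elements of each type $\nu$, and give each element $a$ its own profile $u_a$ from the lists. Fix $\mu$ with $n=w(\mu)>0$. We fill the columns of type $\mu$ as follows. Form a bipartite multigraph with the elements on one side, and the colours and one extra vertex $\delta$ on the other. Join $a$ to $\gamma$ by $u_a(\mu,\gamma)$ edges, and join $a$ to $\delta$ if $a$ has type $\mu$. Then $\delta$ and every element have degree $n$, and every $\gamma\in D_\mu$ has degree at least $n$. Split each $\gamma$ into copies of degree at most $n$, one of which has degree exactly $n$ if $\gamma\in D_\mu$.

By K\H{o}nig's edge colouring theorem, the edges form $n$ disjoint matchings. Each of them covers every vertex of degree $n$. Name each matching after the element $b$ that it joins to $\delta$. Put $g(b,b)=d_\mu$, and for $a\ne b$ let $g(a,b)$ be the colour to which the matching $b$ joins $a$. Every column of type $\mu$ now contains $D_\mu$. Once this has been done for all $\mu$, the row of $a$ has profile $u_a$. Thus (M1)--(M3) hold.
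\end{proof}

We need one more known result. The finite vectors in the $K$-spectrum of a two-variable sentence with counting quantifiers form an effectively Presburger definable set \cite{KT,BKT}.

\begin{theorem}\label{short}
If $\Pi$ is short, then the finite satisfiability problem for $\OL(\Pi)$ is decidable and all its spectra are eventually periodic.
\end{theorem}
\begin{proof}
Let $m<m'$ be consecutive cuts, and let $\ell$ be a top with $m<\ell<m'$. Some $2$-cycle spans $\ell$ and hence overlaps $\eps_\ell$. As $\Pi$ is short, its top is $\ell+1$ and nothing overlaps it, so $\ell+1$ is a cut. Thus $m'-1$ and $m'$ are the only possible tops in this block.

Consider $\Phi_{m+1}(\cdots\Phi_{m'-1}(S_Y)\cdots)$ from the inside out. By Lemma~\ref{threshold}, the first operator produces a set with a computable threshold. Its members up to the threshold can be found by inspecting finitely many finite structures. Conditions (M1)--(M3) for the second operator can therefore be written with two variables and counting quantifiers, so its finite vectors are Presburger definable. Lemma~\ref{hole} applies to all further operators.

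By Lemma~\ref{cuts}, the finite vectors of each $Z(\kappa,Y)$ form a covering set, and the spectrum of $\varphi$ is a computable finite union of covering sets. The claims follow from Proposition~\ref{arith} and Lemma~\ref{nf}.
\end{proof}

\section{Chained sets and satisfiability}\label{sec:chained}

For an arbitrary chained set we will show that the operators $\Phi_m$ preserve recursive enumerability of closed sets. Here $\Ni$ carries its usual compact topology, in which $n$ converges to $\infty$.

Let $\Lambda$ be a finite set with an involution $\lambda\mapsto\lambda^*$, and let $\Delta\subseteq\Lambda$ consist of fixed points. A \textbf{network} on a countable set $A$ is a map $e:A\times A\to\Lambda$ such that $e(b,a)=e(a,b)^*$, and $e(a,b)\in\Delta$ iff $a=b$. The \textbf{star} of $a$ is the count vector of $e(a,\cdot)$. The \textbf{census} of the network is the count vector of $a\mapsto e(a,a)$.

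\begin{lemma}\label{network}
Let $S\subseteq\Ni^\Lambda$ be closed. From an enumeration of $S$ one can enumerate the censuses of the networks all of whose stars lie in $S$.
\end{lemma}
\begin{proof}
We may assume that in every member of $S$ the $\Delta$-coordinates sum to one. Finite networks can be enumerated directly. For infinite ones we use \emph{certificates}. A certificate consists of
\begin{itemize}
\item a network on a finite, possibly empty set $F$, a subset $F_0\subseteq F$, and a target $t_a\in S$ for each $a\in F$;
\item a set $\Lambda_0\subseteq\Lambda\setminus\Delta$ closed under $*$;
\item a finite non-empty set $\mathcal P$ of pairs $(t,f)$, where $t\in S$ and $f:F\to\Lambda\setminus\Delta$.
\end{itemize}
It must satisfy the following conditions.
\begin{enumerate}
\item[(C1)] The star of $a\in F$ within $F$ is at most $t_a$. If it is smaller at $\lambda$, then either $f(a)=\lambda^*$ for some $(t,f)\in\mathcal P$, or $a\notin F_0$ and $\lambda\in\Lambda_0$.
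\item[(C2)] For $(t,f)\in\mathcal P$ we have $\#f\le t$, with equality outside $\Lambda_0\cup\Delta$. Moreover $t_a(f(a)^*)=\infty$ for all $a\in F$, and $f(a)\in\Lambda_0$ for all $a\in F\setminus F_0$.
\item[(C3)] For each $\lambda\in\Lambda_0$ some $(t,f)\in\mathcal P$ has $\#f(\lambda)<t(\lambda)$.
\item[(C4)] For all $(t,f),(t',f')\in\mathcal P$ there is $\lambda$ with $t(\lambda)=t'(\lambda^*)=\infty$.
\end{enumerate}
The census of a certificate is that of $F$, changed to $\infty$ at each diagonal label that occurs in some $t$ with $(t,f)\in\mathcal P$. Certificates can be enumerated, so it suffices to show that they have the same censuses as the infinite networks with stars in $S$.

\emph{From a certificate to a network.} We add elements to $F$ one at a time. A new element $b$ receives a pair $(t,f)\in\mathcal P$, and its target is $t$. By default we put $e(b,a)=f(a)$ for $a\in F$, and join $b$ to the earlier new elements by labels from (C4). By (C2) and (C4), no star then exceeds its target. Also, $b$ already meets its target outside $\Lambda_0$.

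Suppose that an existing element $a\notin F_0$ is short of its target at $\lambda\in\Lambda_0$. We can \emph{serve} $(a,\lambda)$ by adding an element $b$ whose pair is given by (C3) for $\lambda^*$, and putting $e(a,b)=\lambda$ in place of the default label. The label that is dropped lies in $\Lambda_0$, so the two properties above are preserved.

Arrange the construction so that each member of $\mathcal P$ is used infinitely often with the default labels, and each $(a,\lambda)$ with $a\notin F_0$ and $\lambda\in\Lambda_0$ is inspected infinitely often and served when necessary. By (C1), every star in the limit equals its target. The census is that of the certificate.

\emph{From a network to a certificate.} Take an infinite network with stars in $S$. Let $\Lambda_0$ consist of the non-diagonal labels that occur on infinitely many pairwise disjoint edges. There is a finite set $F_0$ meeting every edge with another non-diagonal label. Let $F$ consist of $F_0$, all elements whose diagonal label occurs finitely often, and all $b$ such that, for some $a\in F_0$, the star of $a$ is finite at $e(a,b)$. This set is finite. Let $t_a$ be the star of $a$ in the whole network.

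A \emph{limit pair} is the limit of the pairs (star of $b$, restriction of $e(b,\cdot)$ to $F$) along a sequence of distinct elements $b\notin F$. By compactness every infinite set of elements yields a limit pair. Its first component lies in $S$, because $S$ is closed.

Every edge avoiding $F_0$ has its label in $\Lambda_0$. Hence all limit pairs satisfy (C2), and (C1) holds for $a\notin F_0$. If $a\in F_0$ has a $\lambda$-neighbour outside $F$, then it has infinitely many, and they yield a limit pair with $f(a)=\lambda^*$. For (C3), take a limit pair of the sources of infinitely many disjoint $\lambda$-edges outside $F$.

For (C4), let sequences $(b_i)$ and $(b'_j)$ define limit pairs $(t,f)$ and $(t',f')$. By a diagonal argument we may assume that, for each $i$, the label $e(b_i,b'_j)$ is eventually constant in $j$. We may further assume that this constant $\lambda$ does not depend on $i$. Then every $b_i$ has infinitely many $\lambda$-neighbours, and the number of $\lambda^*$-neighbours of $b'_j$ tends to infinity. So $t(\lambda)=t'(\lambda^*)=\infty$.

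Finally, let $\mathcal P$ contain the finitely many limit pairs needed for (C1) and (C3), and one for each diagonal label that occurs infinitely often. This certificate has the census of the network.
\end{proof}

\begin{theorem}\label{chained}
If $\Pi$ is chained, then the satisfiability problem for $\OL(\Pi)$ is decidable.
\end{theorem}
\begin{proof}
Put $T_M=S_{K_M}$ and $T_m=\Phi_m(T_{m+1})$. Each $T_m$ is the $K_m$-spectrum of a first-order sentence. Indeed, (M1) and (M2) are first-order, and (M3) is expressed by giving every symbol in the sentence for $T_{m+1}$ an additional argument $a$. By the compactness and L\"owenheim--Skolem theorems, each $T_m$ is closed.

Suppose that we can enumerate $T_{m+1}$. Let $\Lambda$ be the set of allowed patterns, let $*$ exchange the roles of $a$ and $b$, and let $\Delta$ consist of the patterns with $a=b$. The pairs $(\chi,g)$ satisfying (M1)--(M3) correspond to the networks in which every star has three properties: its patterns have a common first component, they contain the witnesses demanded by (M2), and adding up its coordinates according to the fourth component gives a vector in $T_{m+1}$. The first two properties depend only on which coordinates are zero, and addition is continuous on $\Ni$. So these stars form a closed and enumerable set, and Lemma~\ref{network} lets us enumerate $T_m$.

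By Lemma~\ref{rows}, $\varphi$ is satisfiable iff some vector in $T_1$ satisfies the requirements of level $1$. Thus the satisfiable sentences are recursively enumerable. By the completeness theorem, so are the unsatisfiable ones.
\end{proof}

\section{Infinity axioms and undecidable extensions}

In this section $\Pi$ is arbitrary and the operator $C$ is not used. We first describe how first-order sentences can be translated into $\OL(\Pi)$.

A \textbf{word} is a finite sequence of variables and \textbf{holes} $\square$. A word \textbf{reaches} every word obtained from it by a sequence of the following moves.
\begin{enumerate}
\item Apply a member of $\Pi$ whose arity is the length of the word.
\item Delete the last letter.
\item Append a hole, or a variable that already occurs in the word.
\end{enumerate}
Holes at the end of a word can be added and removed freely, and we will do so tacitly.

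Assign to each $r$-ary symbol $R$ a word $u_R(x_1,\dots,x_r)$ containing each $x_i$ exactly once and no other variable. The word of an atom $R(\ov y)$ is $u_R(\ov y)$. Consider a sentence $\forall\ov y\,\theta$ or $\forall\ov y\exists z\,\theta$, where $\theta$ is quantifier-free and may contain equalities. It is \textbf{supported} if some word contains each of its variables exactly once, ends with $z$ in the second case, and reaches the word of every relational atom of $\theta$.

\begin{lemma}\label{sim}
A conjunction of supported sentences can be effectively translated into a sentence of $\OL(\Pi)$ that has models on exactly the same domains.
\end{lemma}
\begin{proof}
Replace $R$ by a symbol $\widehat R$ whose arity is the length of $u_R$. For an $n$-ary term $Y$, the condition $X=Y\times A$ is expressed by
\[\forall^n\bigl((\neg\exists X\cup Y)\cap(\neg\exists\neg X\cup\neg Y)\bigr).\]
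Let $u_0,\dots,u_t$ be a sequence of moves from a supporting word to the word of an atom $R(\ov y)$. Put $X_t=\widehat R$, and define $X_j$ according to the move from $u_j$ to $u_{j+1}$.
\begin{itemize}
\item If it applies $\pi$, let $X_j=\pi^{-1}X_{j+1}$. Note that $\pi^{-1}$ is a power of $\pi$.
\item If it deletes a letter, let $X_j$ be a fresh symbol and require $X_j=X_{j+1}\times A$.
\item If it appends a hole, let $X_j=\exists X_{j+1}$ and require $X_{j+1}=X_j\times A$.
\item If it copies the variable in position $i$ to the new position $n$, let $X_j=\exists E_{in}X_{j+1}$.
\end{itemize}
In $\theta$, replace each atom by its term $X_0$, and each equality by the corresponding $E_{ij}$ applied to a full relation $W\cup\neg W$. Quantify all positions universally, except that the position of an existential variable is quantified existentially.

Take a structure satisfying the side conditions and fix an element $c$. Under an assignment, every word denotes a tuple, with $c$ in the holes. The tuple denoted by $u_j$ is in $X_j$ iff the tuple denoted by $u_{j+1}$ is in $X_{j+1}$. So a model of the translation gives a model of the original conjunction, if we let $R(\ov a)$ hold when $u_R(\ov a)\in\widehat R$.

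Conversely, given a model of the conjunction, let $\widehat R$ consist of all tuples whose entries at the variables of $u_R$ form a tuple of $R$. By downward induction, membership in $X_j$ does not depend on the entries at the holes of $u_j$. Hence the side conditions hold, and so does the translation.
\end{proof}

To \textbf{overwrite} a position is to reach the word in which its letter has been replaced by a hole or by a variable occurring in another position.

\begin{lemma}\label{over}
Let $\pi\in\Pi$ be its own inverse, have the $2$-cycle $(i\,k)$, and map $\{1,\dots,k\}$ onto itself. Then position $i$ can be overwritten in every word with no variable beyond position $k$.
\end{lemma}
\begin{proof}
Apply $\pi$. The old letter is now in position $k$ and is followed only by holes. Delete it, append the new letter, and apply $\pi$ again.
\end{proof}

We start with sets that are not chained.

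\begin{lemma}\label{triangle}
If $\Pi$ is not chained, then there are words $\alpha(x,y)$ and $\omega(x,y,z)$, containing each displayed variable once, such that $\alpha(x,y)$ ends with $y$ and $\omega$ reaches $\alpha(v,v')$ for all $v,v'\in\{x,y,z\}$.
\end{lemma}
\begin{proof}
The word $\alpha(x,y)$ will reach $\alpha(x,x)$ by deleting $y$ and appending $x$. So it suffices to show that $\alpha(x,y)$ reaches $\alpha(y,x)$, and that $\omega$ reaches $\alpha$ on each of the three pairs of variables in some order.

\emph{Case 1: some $\pi\in\Pi$ has a cycle of length at least three.} In a word whose variables all lie on this cycle, any position of the cycle can be overwritten. Indeed, a power of $\pi$ moves it to the largest position of the cycle, where it can be deleted and replaced, and another power moves it back. Let $\omega$ have $x,y,z$ in three increasing positions of the cycle, and let $\alpha$ be its prefix ending with $y$. All the required words are reached by overwriting. To exchange $x$ and $y$, use the third position as temporary storage.

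From now on every member of $\Pi$ is its own inverse. Then some $2$-cycle $(i\,k)$ of $\pi\in\Pi$ overlaps a $2$-cycle $(j\,\ell)$ of $\sigma\in\Pi$ in a forbidden way. Call an overlap a \emph{crossing} if $i\notin\{j,\ell\}$. If $\pi$ does not map $\{1,\dots,k\}$ onto itself, then it has a $2$-cycle $(i'\,k')$ with $i'<k<k'$, and this crosses $(i\,k)$. In both remaining cases, $\alpha(x,y)$ has $x$ in position $j$, $y$ in position $\ell$, and holes elsewhere. It reaches $\alpha(y,x)$ by $\sigma$.

\emph{Case 2: there is a crossing.} By repeating the last observation, we may choose it so that $\pi$ maps $\{1,\dots,k\}$ onto itself. Here $i<\ell$. Let $\omega$ be $\alpha(x,y)$ with $z$ in position $i$. Overwriting this position with a hole gives $\alpha(x,y)$. If we first delete $y$ and append $z$, we get $\alpha(x,z)$.

If $\sigma(i)<\ell$, apply $\sigma$, replace the last variable $x$ by $z$, apply $\sigma$ again, and overwrite position $i$ with a hole. This gives $\alpha(z,y)$. If $\sigma(i)>\ell$, append $z$ in position $\sigma(i)$, apply $\sigma$, and delete everything beyond position $\ell$. This gives $\omega(y,x,z)$, which reaches $\alpha(y,z)$.

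\emph{Case 3: there is no crossing.} Then $i\in\{j,\ell\}$, $k>\ell$ and $ar(\sigma)>\ell$. Also $\pi$ preserves $\{1,\dots,k\}$ and $\sigma$ preserves $\{1,\dots,\ell\}$. Let $\omega=\alpha(x,y)z$, which reaches $\alpha(x,y)$. Overwriting position $i$ with $z$ and deleting the last letter gives $\alpha(x,z)$ or $\alpha(z,y)$. For the third pair it suffices to reach $\omega(y,x,z)$. To do so, append $z$ in position $\sigma(\ell+1)$ unless this is $\ell+1$, apply $\sigma$, and delete everything beyond position $\ell+1$.
\end{proof}

\begin{theorem}\label{notchained}
If $\Pi$ is not chained, then satisfiability for $\OL(\Pi)$ is $\Pi^0_1$-complete, finite satisfiability is $\Sigma^0_1$-complete, and the set of positive squares is a spectrum.
\end{theorem}
\begin{proof}
Assign $\alpha$ to all binary symbols, and $\alpha$ without its last letter to all unary symbols. After renaming variables, $\omega$ ends with $z$. So all sentences $\forall x\forall y\forall z\,\theta$ and $\forall x\forall y\exists z\,\theta$ over these symbols are supported.

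The sentences $\forall x\exists y\forall z\,\theta$ over unary and binary symbols form a conservative reduction class \cite{BGG}. That is, all of first-order logic reduces to them by a map preserving both satisfiability and finite satisfiability. Such a sentence has models on the same domains as $\forall x\forall y\exists z\,F(x,z)\land\forall x\forall y\forall z(F(x,y)\to\theta)$. This gives the lower bounds, and the upper bounds hold for first-order logic.

For the squares, say that $H$ and $V$ are equivalence relations, that each $H$-class meets each $V$-class in exactly one element, and that some unary relation meets each class of $H$ and of $V$ in exactly one element.
\end{proof}

For the rest of this section $\Pi$ is chained, and the variables of our words lie in a single block. By Lemma~\ref{basic}, a member of $\Pi$ with a $2$-cycle in that block acts on these words as that $2$-cycle alone, and Lemma~\ref{over} applies to it.

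If $(i\,k)$ overlaps $(j\,\ell)$, let $\beta(x,y)$ have $y$ in position $i$ and $x$ in the other one of the positions $j,\ell$. It reaches $\beta(y,x)$, $\square^{j-1}x$ and $\square^{j-1}y$. The word $\beta(x,y)z$ reaches $\beta(x,y)$ and, by overwriting, $\beta(x,z)$. In this situation we assign $\beta$ to all binary symbols and $\square^{j-1}x$ to all unary ones.

\begin{theorem}\label{notshort}
If $\Pi$ is chained but not short, then finite satisfiability for $\OL(\Pi)$ is $\Sigma^0_1$-complete and the set of positive squares is a spectrum.
\end{theorem}
\begin{proof}
Assign $\tau(x,y,z)=\beta(x,y)z$ to all ternary symbols. We first choose the overlap so that some word in $x,y,y',z$ reaches both $\tau(x,y,z)$ and $\tau(x,y',z)$.

If there is an overlap with $k\ge\ell+2$, take $\tau(x,y,z)$ with $y'$ added in position $k$, and use $(i\,k)$. Otherwise the tops differ by one in every overlap. Since $\Pi$ is not short, there are $2$-cycles $(j\,\ell)$, $(i\ \ell{+}1)$ and $(i'\ \ell{+}2)$, each overlapping the previous one. The last cannot overlap the first, so $i'=\ell+1$. The word $\tau(x,z,y)y'$ then reaches $\tau(x,z,y)$ and $\tau(x,z,y')$, and $(i\ \ell{+}1)$ turns these into the required words.

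Hence the following sentences are supported:
\begin{gather*}
\forall x\forall y\exists z\,(R(x,y)\to T(x,y,z)),\qquad
\forall x\forall y\forall z\,(T(x,y,z)\to R'(x,z)),\\
\forall x\forall y\forall y'\forall z\,(T(x,y,z)\land T(x,y',z)\to y=y').
\end{gather*}
A relation $T$ satisfying them exists iff $|\{y\mid R(x,y)\}|\le|\{y\mid R'(x,y)\}|$ for every $x$. Quantifier-free definitions of binary relations are also supported. So for quantifier-free $\theta(x,y)$ and $\theta'(x,y)$ over unary and binary symbols, we can say that for every $x$ they hold of equally many $y$. Write $\theta\approx\theta'$ for this.

We now encode arithmetic by double counting, as in \cite{BBR}. The equation $|P|=1$ is expressed by $P(y)\approx(x=y)$. The equation $|P|+|P'|=|P''|$ is expressed by splitting $P''$ into two parts and comparing them with $P$ and $P'$. For $|P|\cdot|P'|=|P''|$ take a fresh symbol $R$ and require
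\[R(x,y)\approx(P(x)\land P'(y))\qquad\text{and}\qquad R(y,x)\approx(P''(x)\land x=y).\]
In a finite model, both sides of the equation then equal $|R|$. Conversely, if the equation holds, a partition of $P''$ into $|P|$ parts of size $|P'|$ gives such an $R$. Solvability over $\N$ of systems of these equations is $\Sigma^0_1$-complete \cite{Mat}. Taking $P=P'$ and letting $P''$ be the whole domain gives the squares.
\end{proof}

\begin{remark}
For the swap, the words above are $xy$, $xyz$ and $xzyy'$. The required words can be reached without appending variables, and all equalities concern the last two positions. Thus finite satisfiability is undecidable already for $\GRA(s,E,\neg,\cap,\exists)$ over symbols of arity at most four. By Theorem~\ref{chained}, satisfiability is decidable for all of $\GRA(s,E,\neg,C,\cap,\exists)$.
\end{remark}

\begin{proposition}\label{notflat}
If $\Pi$ is chained but not flat, then $\OL(\Pi)$ lacks the finite model property and the set of positive even numbers is a spectrum.
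\end{proposition}
\begin{proof}
We claim that words can be assigned so that
\[\forall x\exists y\,R(x,y)\qquad\text{and}\qquad\forall x\forall x'\forall y\,(R(x,y)\land R(x',y)\to x=x')\]
are supported, and the word of $R(x,y)$ reaches those of $P(x)$ and $P(y)$. If there is an overlap, this follows from the properties of $\beta$. Otherwise there is a $2$-cycle $(i\,k)$ with $k\ge i+2$. Take $u_P=\square^{i-1}x$ and $u_R=\square^{i-1}xy$. The second sentence is supported by $u_R$ with $x'$ added in position $k$, and $u_R$ reaches $u_P(y)$ by overwriting.

The two sentences imply that $R$ contains an injection, and they hold if $R$ is one. Adding $\exists x\,P(x)$ and $\forall x\forall y(R(x,y)\to\neg P(y))$ gives an infinity axiom. Adding instead $\forall x\forall y(R(x,y)\to(P(x)\leftrightarrow\neg P(y)))$ gives the even numbers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
A sentence contains finitely many permutations, so the positive claims follow from Theorems \ref{flat}, \ref{short} and \ref{chained}. The negative claims follow from Theorems \ref{notchained} and \ref{notshort} and Proposition~\ref{notflat}, none of which uses $C$. When $\Pi$ is not chained, the reduction in Theorem~\ref{notchained} maps a first-order infinity axiom to an infinity axiom, so the finite model property fails there as well.
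\end{proof}

\section{Conclusion}

We have classified the extensions of the ordered logic with unrestricted equality by arbitrary sets of permutations. The finite model property, the decidability of finite satisfiability and the decidability of satisfiability have three different boundaries. Each of them is visible in the $2$-cycles and arities of at most three permutations at a time.

Two matters are not addressed here. Our algorithms for short and chained sets run two searches in parallel, and we have not bounded their running time. We have also not classified the logics in which equality is limited to the operator $E$, or is absent. The answer must then be different, at least in the latter case. Without equality, the ordered logic with reversal of tuples reduces to the adjacent fragment and is decidable \cite{BKP}, whereas with unrestricted equality the reversal of $4$-tuples already leads to undecidability.

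\end{document}
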